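# Slicing smooth ultra-high-dimensional covariates for categorical response data: A fourth-root law for the number of slices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening methods based on the Jensen-Shannon divergence or the information gain cut each continuous covariate into $J$ slices. We determine how fast $J$ must grow with the number $p$ of covariates if this step is not to raise the Bayes error. We assume only that each class-conditional density is a mixture of densities whose logarithms have bounded Hessians, and that the covariates have bounded moments of some order above four. Under these conditions, randomly shifted cut points that do not depend on the data raise the Bayes error by $O(\sqrt p/J^2)$ in expectation. Conversely, if $J=o(p^{1/4})$, there are binary problems satisfying the conditions whose joint Jensen-Shannon divergence tends to 1, yet tends to 0 after every slicing into $J$ categories, even one tailored to the distribution. For standardized covariates with independent Gaussian measurement noise of variance $\sigma^2$, we find the limiting worst-case loss as a function of the entropy of the slices, up to a factor $R/(R-1)$ for $R$ classes. In this setting the customary normal-quantile cut points can lose all class information with $p^{1-\sigma^2-\varepsilon}$ slices, even when every covariate is standard normal. For such covariates, shifting these cut points and stretching them by $\sqrt5$ attains the optimal order. All results concern the population distribution.

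**Keywords:** ultra-high-dimensional; slicing; Jensen-Shannon divergence; model-free; Bayes error

**Mathematics Subject Classification:** 62H30, 62B15, 94A17

## 1. Introduction

Ultra-high-dimensional classification problems are usually simplified before a classifier is fitted. Since the sure screening theory of Fan and Lv [1], much has been learned about the effect of discarding covariates. Many model-free procedures make a second simplification, in which each continuous covariate is replaced by the label of the slice that contains it. Any index computed from these labels, marginal or joint, can reflect only the class information that the slices retain.

From the perspective of feature screening, Huang et al. [2] treated categorical covariates with Pearson's statistic. Ni and Fang [3] used the information gain and handled continuous covariates by slicing. Jiang and Deng [4] argued that covariates should be judged by their contribution to classification, and measured it by the Jensen-Shannon (JS) divergence between the two class-conditional distributions. They cut continuous covariates at standard normal quantiles, adjusted the index by the logarithm of the number of categories, compared 4, 8 and 10 slices, and suggested choosing this number by cross-validation. Their work leaves a basic question open: how many slices, and which cut points, preserve the ability of the covariates to classify the response?

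From the perspective of information theory, the problem is well understood for one covariate and a binary response. The best $J$ categories lose $O(J^{-2})$ mutual information [5]. Bhatt et al. [6] showed that order $\log(1/I)$ categories are sufficient, and can be necessary, to retain a constant fraction of a small mutual information $I$. Pensia et al. [7] obtained corresponding logarithmic bounds for testing with independent, identically distributed observations. For independent covariates and restricted decision rules, such as monotone ones, polynomially many intervals per coordinate suffice [8], and Harms and Yoshida [9] reduced the number to order $p$. These results do not cover dependent covariates with an unrestricted decision boundary.

This paper answers the question in that setting, under a smoothness condition. Adding up $p$ losses of order $J^{-2}$ would suggest that $J$ must exceed $\sqrt p$. The true order is $p^{1/4}$. The main contributions are as follows:

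(1) For smooth class-conditional distributions with bounded moments of an order above four, we give a randomized slicing with expected loss $O(\sqrt p/J^2)$. We prove that with $o(p^{1/4})$ categories, every slicing can turn an almost perfectly solvable problem into guessing.

(2) For standardized covariates with Gaussian measurement noise, we show that an entropy of $\frac14\log p+O(1)$ per covariate is necessary and sufficient for a fixed small worst-case loss. The upper and lower bounds on the limiting loss differ by the factor $R/(R-1)$.

(3) In the same noise model, we show that normal-quantile slicing can require $p^{1-\sigma^2-o(1)}$ slices. We also give bounds free of $p$ when the noiseless covariates have a small effective dimension or a log-concave density.

The proofs use several established ideas. Random shifts are the subtractive dither of Schuchman [10], and Lemma 2 uses a Stein kernel [11]. The use of shrinkage to conceal a small loss of precision also appears in sample amplification [12]. Our lower bound is a wiretap construction [13], with the observer of the slices as eavesdropper. It draws on second-order coding theory [14, 15], the leftover hash argument [16] and the quantization bound of Gish and Pierce [17]. Here a single distribution has to defeat all slicings simultaneously, so we prove the versions we need.

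Section 2 describes the slicing methods. Section 3 states the conditions and theorems, Section 4 evaluates the limiting formulas, and Section 5 concludes. The proofs are in the Appendix.

## 2. Slicing methods

### 2.1. Basic assumption

Let $X=(X_1,\dots,X_p)$ be continuous covariates and let $Y\in\{1,\dots,R\}$ be the response, with $R\ge2$. A *slicing* is a collection $q=(q_1,\dots,q_p)$ of Borel maps from $\mathbb R$ to countable sets, and
$$q(X)=(q_1(X_1),\dots,q_p(X_p)).$$
Its categories need not be intervals. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{TV}$ for total variation distance.

### 2.2. Classification loss and entropy

Let $\mathrm{Err}(T)$ be the smallest probability of misclassifying $Y$ from an observation $T$. The *loss* and the *entropy* of a slicing are
$$L(q)=\mathrm{Err}(q(X))-\mathrm{Err}(X),\qquad H(q)=\frac1p\sum_{j=1}^pH(q_j(X_j)).$$
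Logarithms are natural. If each $q_j$ has at most $J$ categories, then $H(q)\le\log J$.

For $R=2$, let $\mathrm{JS}(T)\in[0,1]$ be the JS divergence, in bits, between the two class-conditional laws of $T$. The index of [4] is $\mathrm{JS}(q_j(X_j))$, and its joint version is $\mathrm{JS}(q(X))$.

### 2.3. Normal-quantile slicing

The method in [4] cuts each covariate at $\Phi^{-1}(i/J)$, for $i=1,\dots,J-1$.

### 2.4. Stretched-quantile slicing

Draw independent uniform variables $\xi_1,\dots,\xi_p$ on $(0,1)$, independently of the data. For a distribution function $G$, set
$$q_j(x)=\lfloor (J-1)G(x)+\xi_j\rfloor. \tag{2.1}$$
This gives $J$ intervals. We use two choices of $G$.

- For $\nu>4$, $G_\nu$ has density proportional to $(1+x^2)^{-(\nu+4)/16}$.
- $G_*(x)=\Phi(x/\sqrt5)$. Its density is proportional to $\phi^{1/5}$ and minimizes $\int\phi\,(G')^{-4}$, a fourth-power distortion that arises in the proof.

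### 2.5. Equal-width slicing

With the same offsets and widths $\Delta_j>0$, set
$$q_j(x)=\lfloor x/\Delta_j+\xi_j\rfloor. \tag{2.2}$$
For a random slicing, $\mathbb E_q$ denotes the expectation over its construction.

## 3. Theoretical properties

We use the following conditions.

(C1) *For some $\beta\ge1$, each class-conditional law of $X$ is a mixture of densities $e^{-V}$ with $V\in C^2(\mathbb R^p)$ and $-\beta I\preceq\nabla^2V\preceq\beta I$.*

(C2) *For some $\nu>4$, $\mathbb E(|X_j|^\nu\mid Y=r)\le B$ for all $j$ and $r$.*

(C3) *$\mathbb E(\exp(0.45X_j^2)\mid Y=r)\le B$ for all $j$ and $r$.*

(C4) *$X=Z+\sigma W$, where $0<\sigma<1$, the vector $W\sim N(0,I_p)$ is independent of $(Z,Y)$, and $\mathbb EX_j^2\le1$ for all $j$.*

Some smoothness is unavoidable, since rapidly alternating classes defeat any fixed number of intervals even when $p=1$. Condition (C1) places no restriction on the mixing distribution. Conditions (C2) and (C3) involve only one covariate at a time, and a standard normal variable satisfies (C3) with $B=\sqrt{10}$. Condition (C4) allows any dependence within $(Z,Y)$ and implies (C1) with $\beta=\sigma^{-2}$.

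### 3.1. Preservation property

**Theorem 3.1.** *Assume (C1). Let $q$ be the slicing (2.1), with $G=G_\nu$ under (C2) or $G=G_*$ under (C3). For all $p\ge1$ and $J\ge2$,*
$$\mathbb E_qL(q)\le\varepsilon:=\frac{C\beta\sqrt p}{J^2},$$
*where $C$ depends only on $B$ and, under (C2), on $\nu$. If $R=2$, then also*
$$\mathrm{JS}(X)-\mathbb E_q\mathrm{JS}(q(X))\le4\sqrt\varepsilon .$$
*Both statements hold for any fixed subset of $d$ covariates, with $d$ in place of $p$.*

In particular, for a given list of $[n/\log n]$ covariates and fixed constants in the conditions, any $J$ of larger order than $(n/\log n)^{1/4}$ is asymptotically lossless.

### 3.2. Optimality property

For $\kappa>0$, define
$$h_0=\tfrac12\log(2\pi e),\qquad r_p(\kappa)=\tfrac14\log p+h_0-\log\kappa,\qquad \theta=\frac{\kappa^2}{12\sigma^2}\sqrt{\frac{1-\sigma^2}{2(1+\sigma^2)}}. \tag{3.1}$$

**Theorem 3.2.** *Fix $R\ge2$, $\sigma\in(0,1)$ and $\kappa>0$. There is a sequence of laws satisfying (C4), with $Y$ uniform and every covariate standard normal within every class, such that*
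$$\limsup_{p\to\infty}\mathrm{Err}(X)\le\Big(1-\frac1R\Big)\Phi(-\theta/2),$$
*while every sequence of slicings with $H(q)\le r_p(\kappa)+o(1)$ satisfies*
$$\liminf_{p\to\infty}\mathrm{Err}(q(X))\ge\Big(1-\frac1R\Big)\Phi(\theta/2).$$

The slicings in Theorem 3.2 may depend on the law and may divide the entropy unequally among the covariates. The two theorems together give the fourth-root law.

**Corollary 3.3.** *Fix $R\ge2$, $\beta>1$ and $B\ge\sqrt{10}$. Let*
$$L^*(p,J)=\sup\ \inf_q L(q),$$
*where the supremum is over laws satisfying (C1) and (C3), and the infimum is over slicings with at most $J=J_p\ge2$ categories per covariate. Then*
$$L^*(p,J)\to0\quad\text{if and only if}\quad J/p^{1/4}\to\infty.$$
*If $J/p^{1/4}\to0$, then $L^*(p,J)\to1-1/R$. In that case, for $R=2$, there are such laws with $\mathrm{JS}(X)\to1$ and $\sup_q\mathrm{JS}(q(X))\to0$. The same holds with (C2) in place of (C3), provided $B\ge\int|x|^\nu\phi(x)\,dx$.*

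Under measurement noise, equal widths attain the same constant $\theta$ as the lower bound.

**Theorem 3.4.** *Fix $\sigma\in(0,1)$ and $\kappa>0$, and use (2.2) with $\Delta_j=\kappa p^{-1/4}$. Uniformly over $R$ and over laws satisfying (C4), every choice of offsets has $H(q)\le r_p(\kappa)+o(1)$, and*
$$\mathbb E_qL(q)\le2\Phi(\theta/2)-1+o(1).$$

Thus, under (C4) and at this entropy, the worst-case loss of the best slicing lies asymptotically between
$$\Big(1-\frac1R\Big)\{2\Phi(\theta/2)-1\}\qquad\text{and}\qquad2\Phi(\theta/2)-1. \tag{3.2}$$

### 3.3. Failure of normal-quantile slicing

**Theorem 3.5.** *Fix $\sigma\in(0,1)$ and $0<\varepsilon<1-\sigma^2$. There are laws satisfying (C4), with a balanced binary response and every covariate standard normal within each class, for which $\mathrm{Err}(X)\to0$ but normal-quantile slicing with any $J\le p^{1-\sigma^2-\varepsilon}$ gives $\mathrm{Err}(q(X))\to1/2$.*

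For $\sigma^2<3/4$, the customary cut points therefore need polynomially more slices in the worst case than (2.1) with $G_*$.

### 3.4. Bounds free of the dimension

Under (C4), define the effective dimension
$$d_\sigma=\frac1{2\sigma^2}\,\mathbb E\big\|Z-\mathbb E(Z\mid Z+\sqrt2\sigma W)\big\|^2 .$$

**Theorem 3.6.** *Assume (C4) and let $0<v<\sigma^2$. Use (2.2) with $\Delta_j=2\sqrt v\,\chi_j$, where the $\chi_j^2$ are chi-squared variables with three degrees of freedom, independent of each other, the offsets and the data. Then $\mathbb E_qH(q)\le h_0+\log(1+v^{-1/2})$, and the following hold.*

*(a) $\mathbb E_qL(q)\le v\sqrt{d_\sigma}/\sigma^2$. Moreover $d_\sigma\le\operatorname{rank}\operatorname{Cov}(Z)$, and $d_\sigma\le2H(Z)$ if $Z$ is discrete.*

*(b) If $Z$ has a log-concave density, then the loss of mutual information satisfies*
$$I(Y;X)-\mathbb E_qI(Y;q(X))\le\frac{R-1}2\log\Big(1+\frac v{\sigma^2}\Big).$$

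## 4. Numerical illustration

Table 1 solves (3.2) for the effective number of slices $e^{H(q)}$ when $R=2$ and $\sigma^2=1/2$. The first number in each entry comes from the lower bound and the second from the upper bound. The value $p=5000$ appears in the simulations of [4], and $66=[n/\log n]$ for $n=400$. The entries evaluate limiting formulas. They are neither simulation results nor finite-$p$ guarantees.

**Table 1.** Effective number of slices given by (3.2).

| Tolerated loss | $p=66$ | $p=5000$ | $p=10^6$ |
|---|---|---|---|
| 0.05 | 6–9 | 18–26 | 68–96 |
| 0.01 | 14–19 | 40–57 | 152–215 |

## 5. Conclusions

For smooth class-conditional distributions with bounded moments of an order above four, $p^{1/4}$ is the critical number of slices for preserving the Bayes error in the worst case. Above this order, randomly shifted cut points work without knowledge of the distribution. Below it, even complete knowledge does not prevent a total loss. The position of the cut points also matters, since normal quantiles leave the outermost slices too large.

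Two questions remain. For a binary response, (3.2) determines the limiting loss only up to a factor of two. Also, the distributions in Theorem 3.2 have exponentially many mixture components, so fewer slices may be enough to match a classifier learned from a limited sample.

## Appendix

Theorem 3.1 follows from two lemmas.

**Lemma 1.** *(a) If $\xi$ is uniform on $(0,1)$, then $\lfloor x+\xi\rfloor+\frac12-\xi-x$ is uniform on $(-\frac12,\frac12)$ for every $x$.*

*(b) Let $q$ be a random slicing independent of $(X,Y)$, and let $T$ be a function of $q(X)$ and the randomness defining $q$. Let $f$ be an injective Borel map. Suppose that, given $Y=r$, the laws of $T$ and $f(X)$ are within $\varepsilon_r$ in total variation. Then $\mathbb E_qL(q)\le\sum_r\Pr(Y=r)\varepsilon_r$. For $R=2$, the expected loss of JS divergence is at most $4\max_r\sqrt{\varepsilon_r}$.*

*Proof of Lemma 1:* Part (a) holds because the fractional part of $x+\xi$ is uniform. For the first claim of (b), apply to $T$ the Bayes rule for $f(X)$. For the second, data processing gives $\mathbb E_q\mathrm{JS}(q(X))\ge\mathrm{JS}(T)$. The JS divergence is at most the total variation distance [18], and its square root is a metric [19]. Hence $\sqrt{\mathrm{JS}(X)}-\sqrt{\mathrm{JS}(T)}\le\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}$. Both square roots on the left are at most 1, which gives the claim. ∎

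**Lemma 2.** *Let $X$ have a density $e^{-V}$ as in (C1), and let $\lambda=G'$ be positive, bounded and $C^2$. Put*
$$g=\log\lambda,\qquad\Lambda=\lambda^{-4}\{1+(g')^4+(g'')^2\},\qquad\Gamma_j=\beta^{-1/2}\partial_jV(X).$$
*Then $\mathbb Ee^{t\Gamma_j}\le e^{t^2/2}$ for all real $t$. If $U$ is uniform on $[-\delta/2,\delta/2]^p$ and independent of $X$, and $G$ acts coordinatewise, then for an absolute constant $C$,*
$$\mathrm{TV}(G(X),G(X)+U)\le C\beta\delta^2\Big\{\sum_j\mathbb E\big[\Lambda(X_j)(1+\Gamma_j^2)\big]\Big\}^{1/2}.$$

*Proof of Lemma 2:* Since $V(x+te_j)\le V(x)+t\partial_jV(x)+\beta t^2/2$, integration gives $1\ge e^{-\beta t^2/2}\,\mathbb Ee^{-t\partial_jV(X)}$. This is the first claim.

For the second, assume that the right side is finite. Let $F$ be smooth with bounded derivatives and $|F|\le1$. With $\tau(u)=(\delta^2/4-u^2)/2$, integration by parts gives $\mathbb E[U_jf(U_j)]=\mathbb E[\tau(U_j)f'(U_j)]$. Therefore
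$$\frac d{dt}\mathbb EF(G(X)+tU)=t\,\mathbb E\sum_j\tau(U_j)(\partial_j^2F)(G(X)+tU). \tag{1}$$

Fix $U$ and $t$. Write $\tau_j=\tau(U_j)\in[0,\delta^2/8]$ and $\tilde F(x)=F(G(x)+tU)$. The sum in (1) equals $\sum_j\tau_j\lambda(x_j)^{-1}\partial_j\{\lambda(x_j)^{-1}\partial_j\tilde F\}$ at $x=X$. Define
$$w_j(x)=\tau_j\lambda(x_j)^{-2}\{\partial_jV(x)+g'(x_j)\},\qquad\mathcal Dw=w\cdot\nabla V-\operatorname{div}w.$$
Two integrations by parts against $e^{-V}$ show that the expectation of this sum over $X$ is
$$\mathbb E[w\cdot\nabla\tilde F]=\mathbb E[\tilde F\,\mathcal Dw]. \tag{2}$$
There are no boundary terms, because the assumed moment makes each differentiated product and its derivative integrable.

For a smooth compactly supported field $u$, we have $\partial_i(\mathcal Du)=\mathcal D(\partial_iu)+(\nabla^2V\,u)_i$. Consequently
$$\mathbb E(\mathcal Du)^2=\mathbb E[u\cdot\nabla\mathcal Du]=\mathbb E\sum_{i,j}\partial_iu_j\,\partial_ju_i+\mathbb E[u^{\top}\nabla^2V\,u]\le\sum_j\mathbb E\big(\|\nabla u_j\|^2+\beta u_j^2\big). \tag{3}$$
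By mollification, cutoff and Fatou's lemma, the inequality extends to every $C^1$ field for which the right side is finite. Now
$$\nabla w_j=\tau_j\lambda^{-2}\big[\nabla\partial_jV+e_j\{g''-2g'(\partial_jV+g')\}\big],\qquad\|\nabla\partial_jV\|\le\beta .$$
As $\beta\ge1$, this gives $\|\nabla w_j\|^2+\beta w_j^2\le C\beta^2\delta^4\Lambda(X_j)(1+\Gamma_j^2)$. Bound (2) by the Cauchy–Schwarz inequality and (3), integrate (1) over $0\le t\le1$, and take the supremum over $F$. ∎

*Proof of Theorem 3.1:* Let $\delta=1/(J-1)$ and $T_j=\delta\{q_j(X_j)+\frac12-\xi_j\}$. By Lemma 1(a), $T=G(X)+U$, with $U$ as in Lemma 2 and independent of $(X,Y)$.

For $G_\nu$ we have $\Lambda(x)\le C(1+|x|)^{(\nu+4)/2}$, and $(\nu+4)/2<\nu$. For $G_*$ we have $\Lambda(x)\le C(1+x^4)e^{0.4x^2}$. In either case $\Lambda(X_j)$ has a bounded moment of some order above one in each class.

Apply Lemma 2 to each mixture component and average, using the concavity of the square root. All moments of $\Gamma_j$ are bounded uniformly over the components. Hölder's inequality therefore bounds the total variation distance in each class by $C\beta\delta^2\sqrt p$. Lemma 1(b) and $\delta\le2/J$ give both bounds.

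Under $e^{-V}$, the conditional density of a subset of coordinates given the others satisfies the same Hessian bounds. Thus (C1) passes to subsets, which proves the last statement. ∎

Theorem 3.2 requires two one-dimensional lemmas. From here on, $\rho=\sqrt{1-\sigma^2}$, and categories of probability zero are ignored.

**Lemma 3.** *Let $Z\sim N(0,\rho^2)$ and $X=Z+\sigma W$ be scalar, and let $q$ be a slicing of $X$. With $f$ denoting conditional densities of $Z$, put*
$$\ell=\log\frac{f(Z\mid X)}{f(Z\mid q(X))},\qquad\tilde\ell=\min(\ell,2).$$
*Then $\mathbb E\tilde\ell^2\le4\mathbb E\tilde\ell$. For each $\eta\in(0,1)$ there is $r>0$, depending only on $\eta$ and $\sigma$, and a choice of one center $c$ for each category, such that*
$$\mathbb E\tilde\ell\ge(1-\eta)\frac{\rho^2}{2\sigma^2}\,\mathbb E\min\{(X-c)^2,r^2\}.$$

*Proof of Lemma 3:* We have $\mathbb E(e^{-\ell}\mid X)=1$. The first claim follows from the pointwise inequality $\tilde\ell-1+e^{-\ell}\ge\tilde\ell^2/4$.

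Put $\zeta=Z/(\sigma\rho)$ and $\gamma=\rho/\sigma$. Given $X=x$, the variable $\zeta$ is $N(\gamma x,1)$. Let $\psi$ be truncation to $[-K_0,K_0]$, and let $\bar\psi(y)=\mathbb E\psi(y+W)$. The function $\bar\psi$ is odd and increasing, with $\bar\psi'(0)=\Pr(|W|<K_0)$. By continuity, each category has a center $c$ for which $\psi(\zeta-\gamma c)$ has mean zero given that category.

For $|a|\le1/2$,
$$\tilde\ell-1+e^{-\ell}\ge a(1-e^{-\ell})-\{a-\log(1+a)\}. \tag{4}$$
When $\ell\le2$, this is $u-1\ge\log u$ at $u=(1+a)e^{-\ell}$. When $\ell>2$, the left side is at least 1 and the right side is at most $1/2$.

Fix $x$, and put
$$y=\gamma(x-c),\qquad\epsilon=\operatorname{sign}(y)\min(|y|,\epsilon_0),\qquad a=\epsilon\{\psi(\zeta-\gamma c)-\bar\psi(y)\}.$$
Given $X=x$, the variable $a$ has mean zero and $|a|\le2K_0\epsilon_0$. Its variance is at most $\epsilon^2$, because $\psi$ is 1-Lipschitz. The choice of $c$ gives $\mathbb E(ae^{-\ell}\mid X=x)=-\epsilon\bar\psi(y)$.

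Take $K_0$ large and then $\epsilon_0$ small, so that $|a|\le1/2$, $\epsilon\bar\psi(y)\ge(1-\eta/3)\epsilon^2$ and $a-\log(1+a)\le(1+\eta/3)a^2/2$. Then (4) yields $\mathbb E(\tilde\ell\mid X=x)\ge(1-\eta)\epsilon^2/2$. Take $r=\epsilon_0/\gamma$. ∎

**Lemma 4.** *Let $X\sim N(0,1)$ and fix $r>0$. As $\Delta\to0$, uniformly over slicings $q$ and centers $c$,*
$$\frac6{\Delta^2}\mathbb E\min\{(X-c)^2,r^2\}+H(q(X))-h_0+\log\Delta\ge\frac12-o(1).$$

*Proof of Lemma 4:* We may assume that the entropy is finite. The left side is the expectation of
$$\Psi=\frac6{\Delta^2}\min\{(X-c)^2,r^2\}+\log\frac{\Delta\phi(X)}{\Pr(A)},$$
where $A$ is the category containing $X$. Split $A$ into $A'=A\cap\{|x-c|\le\sqrt\Delta\}$ and $A''=A\setminus A'$. Since $\Pr(A')\log\{\Pr(A')/\Pr(A)\}\ge-\Pr(A'')$, we may replace $\Pr(A)$ by $\Pr(A')$ on $A'$ if we subtract 1 from $\Psi$ on $A''$.

For small $\Delta$, on $A''$ we have
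$$\Psi-1\ge\frac6\Delta+\log\Delta-2-\frac{X^2}2\ge\frac12-\frac{X^2}2\mathbf 1\{X^2>1/\Delta\}.$$

Let $a$ be the Lebesgue measure of $A'$, and let $u$ be the oscillation of $\log\phi$ on $A'$. The conditional density on $A'$ is at least $e^{-u}/a$, and $\int_{A'}(x-c)^2dx\ge a^3/12$. The modified $\Psi$ therefore has conditional mean on $A'$ at least
$$\frac{e^{-u}a^2}{2\Delta^2}+\log\frac\Delta a-u\ge\frac12-\frac{3u}2 .$$
Finally, $u\le2\sqrt\Delta\,(|x|+2\sqrt\Delta)$ for every $x\in A'$. Averaging over the categories proves the lemma. ∎

We also use the following way to *record a seed* $S$, uniform on $\{0,1\}^b$, in $p'$ covariates. Divide these covariates into $b$ nearly equal groups. In group $i$, set $Z_j=(2S_i-1)|Z_j'|$, with independent $Z_j'\sim N(0,\rho^2)$. Each $X_j$ is then standard normal. By Chebyshev's inequality, the signs of the group sums recover $S$ with error probability $O(b^2/p')$.

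*Proof of Theorem 3.2:*

**Step 1: Construction.** By the prime number theorem with its classical error term, for large $p$ there is a prime $m$ with $p/\log^2p\le p-m\le2p/\log^2p$. Identify the first $m$ covariates with the field $\mathbb F_m$.

The points $t_i=\rho\Phi^{-1}(i/m)$, $1\le i<m$, have absolute value at most $\sqrt{2\log m}$. Keep $t_1$, $t_{m-1}$ and both endpoints of every $[t_i,t_{i+1}]$ that meets $m^{-1/3}\mathbb Z$. The retained points define intervals $I_1,\dots,I_N$, with $N\le N_m:=Cm^{1/3}\sqrt{\log m}$. Their $N(0,\rho^2)$ probabilities are $n_i/m$ for positive integers $n_i$. Each interval has $n_i=1$ or length at most $m^{-1/3}$. Conditioning a normal variable on an interval does not increase its variance. Hence, for $Z'\sim N(0,\rho^2)$,
$$\sum_in_i\operatorname{Var}(Z'\mid I_i)=O(N_m),\qquad\sum_in_i\operatorname{Var}(Z'^2\mid I_i)=O(N_m\log m). \tag{5}$$
The second bound uses $|Z'|\le\sqrt{2\log m}$ on the bounded intervals. The two unbounded intervals contribute $O(\log^2m)$.

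Let $\mathcal W$ be the set of words $\mathbb F_m\to\{1,\dots,N\}$ in which each letter $i$ occurs $n_i$ times. Put $s_m=\sqrt{m(1-\sigma^4)/2}$, and choose a multiple $M$ of $R$ with
$$\log M=m\log(1/\sigma)-\theta s_m/2+o(1).$$
Words $c_1,\dots,c_M\in\mathcal W$ will be fixed in Step 3.

Draw $K$ uniformly from $\{1,\dots,M\}$ and, independently, a uniform affine bijection $A$ of $\mathbb F_m$. Set $\omega=c_K\circ A$. Given $(K,A)$, draw $Z_1,\dots,Z_m$ independently, with $Z_j$ distributed as $N(0,\rho^2)$ conditioned on $I_{\omega_j}$. Record an independent seed $S$ of length $b=\lceil2\log_2p\rceil$ in the other $p-m$ covariates.

For each seed value $s$, choose a map $h_s:\{1,\dots,M\}\to\{1,\dots,R\}$ that takes all values equally often, in such a way that
$$\Pr\{h_S(k)=h_S(k')\}\le1/R+p^{-1/4}\qquad\text{for all }k\ne k'. \tag{6}$$
Such maps exist. For independent uniformly chosen balanced maps, Hoeffding's inequality bounds the probability that (6) fails by $M^2\exp(-2p^{3/2})<1$.

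Set $Y=h_S(K)$ and $X=Z+\sigma W$. The response is uniform and independent of $S$. Given $(K,S)$, each $Z_j$ with $j\le m$ is $N(0,\rho^2)$, because $A(j)$ is uniform. Thus every covariate is standard normal within every class.

**Step 2: Two properties of every choice of words.** For $j\ne j'$, the pair $(A(j),A(j'))$ is uniform over pairs of distinct elements. Square-integrable functions $f_j$ of $(Z_j,X_j)$ are independent given $(K,A)$, and their laws given $K$ do not depend on $K$. The covariance formula for sampling without replacement shows that their correlations are at most $1/(m-1)$ in absolute value. Therefore
$$\operatorname{Var}\sum_{j\le m}f_j\le2\sum_{j\le m}\operatorname{Var}f_j. \tag{7}$$

In the rest of this proof, vectors refer to the first $m$ coordinates. Let $\iota(z,x)$ be the logarithm of the ratio of the $N(z,\sigma^2)$ density to $\phi$ at $x$. Then
$$\mathcal I:=\sum_{j\le m}\iota(Z_j,X_j)=m\log(1/\sigma)+\tfrac12\big(\|Z\|^2+2\sigma\langle Z,W\rangle-\rho^2\|W\|^2\big).$$
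The law of $\mathcal I$ does not depend on the chosen words. By (5), $\|Z\|^2=m\rho^2+o_P(\sqrt m)$. Condition on $Z$ and rotate $W$ so that $\langle Z,W\rangle=\|Z\|W_1$. Since $\sigma^2\rho^2+\rho^4/2=(1-\sigma^4)/2$, the central limit theorem gives
$$(\mathcal I-\log M)/s_m\Longrightarrow N(\theta/2,1). \tag{8}$$

**Step 3: The unsliced error.** Define $\bar\iota(i,x)=\log\mathbb E(e^{\iota(Z',x)}\mid Z'\in I_i)$, and give a word $w$ the score $\bar{\mathcal I}(w)=\sum_j\bar\iota(w_j,X_j)$.

The difference $D=\mathcal I-\bar{\mathcal I}(\omega)$ is the log ratio of the density of $X$ given $Z$ to its density given $\omega$. Hence $\mathbb Ee^{-D}=1$ and $\mathbb ED=I(Z;X\mid\omega)$. By the Gaussian entropy bound and (5),
$$\mathbb ED\le\frac1{2\sigma^2}\sum_in_i\operatorname{Var}(Z'\mid I_i)=O(N_m).$$
It follows that $\mathbb E|D|=O(N_m)=o(\sqrt m)$. With $t=\log M+m^{0.4}$, relation (8) gives $\Pr\{\bar{\mathcal I}(\omega)>t\}\to\Phi(\theta/2)$, uniformly over the choice of words.

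Now choose $c_1,\dots,c_M$ independently and uniformly from $\mathcal W$. For $k\ne K$ and any fixed affine bijection $A'$, the word $c_k\circ A'$ is uniform on $\mathcal W$ and independent of $X$. Under independent letters with probabilities $n_i/m$, the set $\mathcal W$ is a most likely one among at most $(m+1)^N$ composition classes. The uniform law on $\mathcal W$ is therefore at most $(m+1)^N$ times that product law.

We also have $\sum_i(n_i/m)e^{\bar\iota(i,x)}=1$ for every $x$. By Markov's inequality, the probability that some $c_k\circ A'$ with $k\ne K$ scores above $t$ is at most
$$Mm^2(m+1)^Ne^{-t}=o(1).$$
Fix words for which this bound holds.

Consider the following classifier. It recovers $S$, and outputs $h_S(k)$ if some $c_k\circ A'$ scores above $t$. Otherwise it guesses uniformly. Its error is at most $(1-1/R)\Phi(-\theta/2)+o(1)$, which proves the first assertion.

**Step 4: The information removed by slicing.** Let $H(q)\le r_p(\kappa)+o(1)$, and put $\Delta=\kappa p^{-1/4}$. Since $(p-m)\log p=o(p)$,
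$$\sum_{j\le m}H(q_j(X_j))\le m\{h_0-\log\Delta+o(1)\}.$$
Let $\ell_j$ and $\tilde\ell_j$ be the variables of Lemma 3 for coordinate $j$. Sum Lemma 4 over $j$, apply Lemma 3, and then let $\eta\downarrow0$. This gives
$$\mu:=\sum_{j\le m}\mathbb E\tilde\ell_j\ge(1-o(1))\frac{m\rho^2\Delta^2}{24\sigma^2}=(1-o(1))\theta s_m.$$
By (7) and Lemma 3, $\operatorname{Var}\sum_j\tilde\ell_j\le8\mu$. Hence, with probability tending to one,
$$\sum_j\ell_j\ge\mu-\mu^{3/4}\ge(1-o(1))\theta s_m. \tag{9}$$

Write $Q=(q_j(X_j))_{j\le m}$, and let $P_0$ be the product of its marginal laws. Bayes' formula, applied in each coordinate, gives
$$\mathcal I^q:=\log\frac{\Pr(Q\mid Z)}{P_0(Q)}=\mathcal I-\sum_j\ell_j .$$
By (8) and (9), the event $E=\{\mathcal I^q\le\log M-m^{0.4}\}$ has probability at least $\Phi(\theta/2)-o(1)$.

**Step 5: The sliced error.** Give the classifier the seed $S$. This can only reduce its error, and it makes the last $p-m$ covariates irrelevant. Put $u(k,a)=\Pr(K=k,Q=a,E)$ and $u(a)=\sum_ku(k,a)$. The definition of $E$ implies
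$$u(k,a)\le e^{-m^{0.4}}P_0(a).$$
Let $u_r(s,a)$ be the sum of $u(k,a)$ over all $k$ with $h_s(k)=r$. Expanding the square and using (6),
$$\mathbb E_S\sum_r\{u_r(S,a)-u(a)/R\}^2\le p^{-1/4}u(a)^2+e^{-m^{0.4}}P_0(a)u(a).$$
The seed is independent of $(K,Q,E)$. By the Cauchy–Schwarz inequality, the probability that $E$ occurs and the classifier is correct is at most
$$\sum_a\mathbb E_S\max_ru_r(S,a)\le\frac{\Pr(E)}R+p^{-1/8}+e^{-m^{0.4}/2}.$$
The error is therefore at least $(1-1/R)\Pr(E)-o(1)$, which proves the second assertion. ∎

*Proof of Corollary 3.3:* If $J/p^{1/4}\to\infty$, apply Theorem 3.1. For the converse, take $\sigma=\beta^{-1/2}$, so that the laws of Theorem 3.2 belong to the stated class. If $J\le Cp^{1/4}$ along a subsequence, then $H(q)\le r_p(e^{h_0}/C)$ on that subsequence, and the loss stays bounded away from zero.

If $J=o(p^{1/4})$, Theorem 3.2 applies with every $\kappa$. Letting $\kappa$ grow slowly gives laws with $\mathrm{Err}(X)\to0$ and $\inf_q\mathrm{Err}(q(X))\to1-1/R$. For a balanced binary response, Fano's inequality then gives $\mathrm{JS}(X)\to1$, while $\mathrm{JS}(q(X))\le1-2\,\mathrm{Err}(q(X))$ by [18]. ∎

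*Proof of Theorem 3.4:* Add an independent uniform variable on $(0,1)$ to $q_j(X_j)$. The result has differential entropy $H(q_j(X_j))$. It lies within 1 of $X_j/\Delta_j+\xi_j$, so for fixed $\xi_j$ its standard deviation is at most $1+1/\Delta_j$. The Gaussian entropy bound gives
$$H(q_j(X_j))\le h_0+\log(1+1/\Delta_j), \tag{10}$$
which proves the entropy claim.

Let $\Delta=\kappa p^{-1/4}$ and $v=\Delta^2/12$. By Lemma 1(a), the slices and offsets determine $T=Z+\sigma W+U$, where $U$ is uniform on $[-\Delta/2,\Delta/2]^p$ and independent of $(Z,W,Y)$.

Let $f_0$, $f_1$ and $f_2$ be the densities of $\sigma W_1$, $\sigma W_1+U_1$ and $\sigma W_1+U'$, where $U'\sim N(0,v)$ is independent. The first three moments of $U_1$ and $U'$ agree, so the Hermite expansion gives
$$\int\frac{(f_1-f_2)^2}{f_0}=\sum_{n\ge4}\frac{(\mathbb EU_1^n-\mathbb EU'^n)^2}{n!\,\sigma^{2n}}=O(\Delta^8)=O(p^{-2}).$$
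For large $p$ we have $f_2\ge f_0/2$, so the squared Hellinger distance between $f_1$ and $f_2$ is $O(p^{-2})$. That distance is subadditive over products. At a cost of $o(1)$ in total variation, we may therefore take $T$ given $(Z,Y)$ to be $N(Z,(\sigma^2+v)I)$.

Put $a=v/(1+\sigma^2)$, and compare $(1-a)T$ with $X$ given $Z=z$. After standardization, the two laws are $N(\mu,(1+\gamma)I)$ and $N(0,I)$, where
$$\mu=-\frac{az}\sigma,\qquad\gamma=\frac{v\rho^2}{\sigma^2(1+\sigma^2)}+O(v^2).$$
For bounded $\|\mu\|$, the log likelihood ratio under $N(0,I)$ is
$$\langle\mu,W\rangle+\frac\gamma2(\|W\|^2-p)-\frac{t(z)}2+o_P(1),\qquad t(z)=\|\mu\|^2+\frac{p\gamma^2}2 .$$
It is asymptotically $N(-t(z)/2,t(z))$. The total variation distance is thus at most $2\Phi(\sqrt{t(z)}/2)-1+o(1)$. This holds uniformly in $z$, because the bound tends to one as $\|\mu\|\to\infty$.

Since $\mathbb E\|Z\|^2\le p\rho^2$,
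$$\mathbb Et(Z)\le\frac{pv^2\rho^2}{2\sigma^4(1+\sigma^2)}+o(1)=\theta^2+o(1).$$
The function $t\mapsto2\Phi(\sqrt t/2)-1$ is increasing and concave. Jensen's inequality and Lemma 1(b) complete the proof. ∎

*Proof of Theorem 3.5:* Choose $m=2^b$ with $p/4<m\le p/2$, and record a uniform seed $S\in\{0,1\}^b$ in the last $p-m$ covariates. Let $Y$ be balanced and independent of $S$. Divide the line into $m$ intervals of equal $N(0,\rho^2)$ probability, numbered from the right.

Identify $\{1,\dots,m\}$ with $\{0,1\}^b$. If $Y=1$, assign interval $i$ to covariate $i\oplus S$. If $Y=2$, do the same but exchange intervals $1$ and $i_0=\lfloor m^{\varepsilon/2}\rfloor$. Draw the $Z_j$ independently from $N(0,\rho^2)$ conditioned on their assigned intervals. Since $S$ is uniform, every covariate is standard normal within each class.

The covariates that receive intervals $1$ and $i_0$ equal, respectively,
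$$(\rho+o_P(1))\sqrt{2\log p}\qquad\text{and}\qquad(\rho+o_P(1))\sqrt{(2-\varepsilon)\log p}.$$
Recovering $S$ and comparing covariates $1\oplus S$ and $i_0\oplus S$ therefore determines $Y$ with probability tending to one.

The largest cut point is at most $\sqrt{2\log J}\le\sqrt{2(\rho^2-\varepsilon)\log p}$. Both of these covariates thus fall in the top slice with probability tending to one. Given $S$, all the other covariates are jointly independent of $Y$. Hence $\mathrm{Err}(q(X))\to1/2$. ∎

*Proof of Theorem 3.6:* The entropy bound follows from (10), Jensen's inequality and $\mathbb E\chi_j^{-1}=\sqrt{2/\pi}$.

The product of $\chi_j$ and an independent uniform variable on $(-1,1)$ is standard normal. This is the layered representation used by Wilson [20]. By Lemma 1(a), the slices, offsets and widths determine $T=X+\sqrt v\,W'$, with $W'$ standard normal and independent of $(Z,W,Y)$.

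Let $O_u=uZ+B_u$, where $(B_u)$ is an independent standard Brownian motion in $\mathbb R^p$. The variable $O_u$ is sufficient for $Z$ given the path up to time $u$. Observing $X$ is equivalent to observing $O_t$ with $t=\sigma^{-2}$. Observing $T$ is equivalent to observing $O_{t'}$ with $t'=(\sigma^2+v)^{-1}>t/2$.

(a) Put $\hat Z=\mathbb E(Z\mid O_{t/2})$. For $u>t/2$, observing $O_u$ is equivalent to observing $O_{t/2}$ together with
$$\frac{O_u-O_{t/2}-(u-t/2)\hat Z}{\sqrt{u-t/2}} .$$
Given $(Z,Y,O_{t/2})$, this vector is $N(\sqrt{u-t/2}\,(Z-\hat Z),I)$. Comparing $u=t$ with $u=t'$ in total variation gives
$$\mathbb E_qL(q)\le\frac{t-t'}{\sqrt{t/2}}\cdot\frac{\mathbb E\|Z-\hat Z\|}{\sqrt{2\pi}}\le\frac v{\sigma^2}\sqrt{d_\sigma},$$
where we used $t-t'\le v/\sigma^4$ and $\mathbb E\|Z-\hat Z\|^2=2\sigma^2d_\sigma$.

Projecting the observation onto the affine support of $Z$ shows that $d_\sigma\le\operatorname{rank}\operatorname{Cov}(Z)$. For $Z$ with finite second moments, the identity of [21] states that
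$$\frac d{du}I(Z;O_u)=\frac12\mathbb E\|Z-\mathbb E(Z\mid O_u)\|^2. \tag{11}$$
The right side is nonincreasing in $u$. Hence $H(Z)\ge I(Z;O_{t/2})\ge d_\sigma/2$ for discrete $Z$.

(b) We have $I(Y;O_u)=I(Z;O_u)-I(Z;O_u\mid Y)$, so (11) gives
$$\frac d{du}I(Y;O_u)=\frac12\mathbb E\|\mathbb E(Z\mid O_u,Y)-\mathbb E(Z\mid O_u)\|^2 .$$
Given $O_u$, the covariance matrix of $\mathbb E(Z\mid O_u,Y)$ has rank at most $R-1$ and is dominated by $\operatorname{Cov}(Z\mid O_u)$. The posterior density of $Z$ is $e^{-u\|z\|^2/2}$ times a log-concave function. The Brascamp–Lieb inequality [22] bounds the covariance of such a density by $I/u$. The derivative is therefore at most $(R-1)/(2u)$. Integrate from $t'$ to $t$, and use $\mathbb E_qI(Y;q(X))\ge I(Y;T)$. ∎
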